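# Probabilistic Circuits Without Negative Weights: The Power of Likelihood Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Over binary variables, circuits for network, generating, Fourier and likelihood polynomials are equally succinct, but the known transformations between them create negative weights. We ask whether the equivalence survives when weights must be nonnegative. In network and generating semantics, this restriction leaves only the classical decomposable circuits. We show that likelihood semantics is different. A circuit with nonnegative weights over the literals $x_i$ and $1-x_i$ can compute a multilinear likelihood polynomial, and hence marginalize in linear time, without being decomposable. Such circuits can have size $O(n)$ where nonnegative decomposable circuits need size $2^{\Omega(n)}$. They represent every determinantal point process with kernel spectrum in $[\eta,1-\eta]$ exactly, in size $\mathrm{poly}(n)\log(1/\eta)$. They also represent every squared or positive unital circuit, with similar overhead, once it is mixed with an $\eta$-fraction of the uniform distribution. Finally, we prove that for determinantal processes the dependence on $\log(1/\eta)$ cannot be improved until the size is exponential.

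## 1 Introduction

A tractable probabilistic model has to guarantee that its values are nonnegative and that its marginals are easy to compute. Classical probabilistic circuits (PCs) get the first property from nonnegative weights and the second from decomposability. This combination is restrictive: it needs exponential size for some determinantal point processes (DPPs) [Martens and Medabalimi, 2014; Zhang et al., 2020]. The more succinct circuit models developed since then use subtraction. They include probabilistic generating circuits [Zhang et al., 2021], squared circuits [Loconte et al., 2024, 2025] and positive unital circuits [Zuidberg Dos Martires, 2025].

Broadrick et al. [2024] proved that, with unrestricted weights, it makes no difference which of several polynomial encodings of a distribution a circuit computes. Agarwal and Bläser [2024] found one of these equivalences independently, and concluded that generating circuits owe their power to negative weights and not to their semantics. Broadrick et al. also remark that their transformation from likelihood to network polynomials introduces negative parameters. This suggests a question that, to our knowledge, has not been studied. *Are the semantics still equivalent if negative weights are forbidden?*

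One might expect so. With nonnegative weights, network semantics forces decomposability [Martens and Medabalimi, 2014], and relaxing decomposability to consistency saves only a polynomial factor [Peharz et al., 2015]. Nevertheless, in Section 3 we give a distribution that has a nonnegative likelihood circuit of linear size, while its nonnegative network and generating circuits have size $2^{\Omega(n)}$.

The phenomenon reaches well beyond this example. Section 4 gives a general procedure that turns an algebraic certificate of positivity into a circuit with nonnegative weights. Sections 5 and 6 apply it to the two main model families that rely on subtraction, DPPs and squared circuits. After an exponentially small perturbation of the distribution, neither family needs negative weights. Section 7 shows that the perturbation is unavoidable for DPPs and determines its cost. Table 1 collects the results.

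| Distribution | Network or generating | Likelihood |
|---|---|---|
| Shifted disjointness | $2^{\Omega(n)}$ | $O(n)$ |
| DPP with spectrum in $[\eta,1-\eta]$ | can be $2^{\Omega(n)}$ | $n^{O(1)}\log(1/\eta)$ |
| Squared circuit of size $s$, mixed with $\eta\cdot$uniform | can be $2^{\Omega(n)}$ | $(sn)^{O(1)}\log(1/\eta)$ |
| Uniform spanning tree (Section 7) | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

*Table 1: Circuit size with nonnegative weights. With unrestricted weights, every entry is polynomial.*

## 2 Background

A *circuit* is a directed acyclic graph of weighted sum nodes and product nodes, with variables and real constants at the leaves. Its *size* is its number of edges. Equalities between polynomials are formal identities, and $\log$ has base two.

Let $\Pr$ be a distribution on $\{0,1\}^n$, and identify assignments with subsets of $[n]$. Its *network polynomial* is
$$p(x,\bar x)=\sum_{S\subseteq[n]}\Pr(S)\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i .$$
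Setting $\bar x_i=1$ gives the *generating polynomial* $g(x)$. Setting $\bar x_i=1-x_i$ gives the *likelihood polynomial* $p(x)$, which is the unique multilinear polynomial agreeing with $\Pr$ on $\{0,1\}^n$.

**Definition 1.** A circuit is *monotone* if its weights and constants are nonnegative. A *positive circuit* is a monotone circuit that may also have leaves $1-x_i$. A *positive likelihood circuit* is a positive circuit computing a likelihood polynomial.

Nothing cancels in a monotone circuit. So if its output is multilinear, then after zero nodes and edges are deleted it is *decomposable*: the children of each product involve disjoint variables. Monotone circuits for network polynomials are therefore the classical PCs. A monotone circuit of size $s$ for $g$ yields one of size $O(sn)$ for $p(x,\bar x)$ by inserting factors $\bar x_i$ [Broadrick et al., 2024, Lemma 3].

Substituting $\bar x_i=1-x_i$ turns every classical PC into a positive likelihood circuit. But positive circuits allow a mild form of cancellation, as in $x\cdot x+x(1-x)=x$, and so need not be decomposable. They remain tractable.

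**Proposition 1** [Broadrick et al., 2024]. *A marginal probability in which $k$ variables are summed out equals $2^k$ times the value of $p$ with those variables set to $1/2$ and the others set to their observed values.*

Validity is also easy to check. A positive circuit is nonnegative on $[0,1]^n$ by construction, and multilinearity is a polynomial identity, testable in randomized polynomial time for rational weights. The corresponding validity problem for generating circuits is NP-hard [Harviainen et al., 2023].

## 3 An Exponential Separation

Fix a family of 3-regular expander graphs. For a member $\Gamma$ with vertex set $[n]$ and edge set $E$, let
$$a(x)=\sum_{ij\in E}x_ix_j-1 .$$
The function $a^2$ is a graph version of unique disjointness. Loconte et al. [2024] used it to separate squared circuits from structured monotone PCs. Its network polynomial needs monotone size $2^{\Omega(n)}$ [Cavalar et al., 2026; see Gonçalves and Zuidberg Dos Martires, 2026]. We show that adding a constant preserves this hardness and permits a very small positive circuit.

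**Theorem 1.** *There is a constant $\rho\in(0,1)$ such that the distribution $\Pr(x)\propto a(x)^2+\rho$ has a positive likelihood circuit of size $O(n)$, while every monotone circuit for its network or generating polynomial has size $2^{\Omega(n)}$.*

*Proof of the upper bound.* The multilinear extension of $a^2+\rho$ is $\mathbb E[a(X)^2]+\rho$, where the $X_i$ are independent bits with means $x_i$. Expanding $a(X)$ in the orthogonal basis $\prod_{i\in T}(X_i-x_i)$ shows that this equals
$$a(x)^2+\rho+\sum_i x_i(1-x_i)\Big(\sum_{j:\,ij\in E}x_j\Big)^2+\sum_{ij\in E}x_i(1-x_i)x_j(1-x_j).$$
The two sums are already positive circuits of size $O(n)$, so it remains to compute $a^2+\rho$.

Let $\ell=|E|$. Both
$$u=\frac1\ell\sum_{ij\in E}x_ix_j\qquad\text{and}\qquad 1-u=\frac1\ell\sum_{ij\in E}\big((1-x_i)+x_i(1-x_j)\big)$$
have positive circuits of size $O(n)$, and $a=\ell u-1$. Put $N=\lceil 2\ell/\rho\rceil$. The first two moments of the binomial distribution give
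$$a^2+\rho=\sum_{j=0}^N b_j\binom Nj u^j(1-u)^{N-j},\qquad b_j=\frac{\ell^2j(j-1)}{N(N-1)}-\frac{2\ell j}{N}+1+\rho .$$
With $\gamma=\ell/N\le\rho/2$ and $y=\gamma j$, we have
$$b_j\ge y^2-(2+\gamma)y+1+\rho\ge\rho-\gamma-\gamma^2/4>0.$$
All the powers, and their sum, can be computed with $O(N)=O(n)$ edges. ∎

The lower bound is proved in the Appendix. It writes a monotone circuit as a short sum of products, finds one matching that every product cuts in many places, and bounds the information the products carry about that matching.

In particular, the negative parameters in the transformation from likelihood to network polynomials are necessary, even when the input circuit has none.

## 4 Eliminating Negative Weights

The construction above is a Bernstein expansion, of the kind used in positivity certificates [Handelman, 1988] and Bernoulli factories [Keane and O'Brien, 1994]. Its cost is proportional to $1/\rho$. Probabilities are usually exponentially small, so we now need a logarithmic cost.

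Throughout, we extend a single positive circuit. A polynomial is *available* if some node computes it, and the *cost* of a step is the number of edges it adds. A circuit with arbitrary weights has *magnitude* at most $B$ if every node has value at most $B$ when all variables are set to 1 and all weights and constants are replaced by their absolute values.

The first part of the next lemma is a variant of an idea of Hrubeš [2020].

**Lemma 1.** *(a) For a circuit of size $s$ and magnitude at most $B$, the polynomials $B\pm f$, for all of its nodes $f$, can be made available at cost $O(s)$.*

*(b) Let $Q$ be a univariate polynomial with a monotone circuit of size $s$. If $y$ and $\theta-y$ are available, for a constant $\theta\ge0$, then $Q(y)$ and $Q(\theta)-Q(y)$ can be made available at cost $O(s)$.*

*Proof.* (a) Let $B_f$ be the value of node $f$ in the definition of magnitude. We construct $B_f\pm f$ inductively. Leaves and sums are immediate. For products, taken two factors at a time,
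$$2(B_fB_h\pm fh)=(B_f+f)(B_h\pm h)+(B_f-f)(B_h\mp h).$$
Finally add the constant $B-B_f$.

(b) Use induction again, with $cc'-fh=(c-f)c'+f(c'-h)$ at products. ∎

Next we compute squares. We write $a=u-v$ and shrink $u$ and $v$ by equal amounts until the cross term $uv$ is negligible. The alternation of cancelling and amplifying steps is borrowed from majority protocols [Angluin et al., 2008].

**Lemma 2.** *If $1+a$ and $1-a$ are available and $0<\tau\le1/2$, then $a^2+\tau$ can be made available at cost $O(\log(1/\tau))$.*

*Proof.* We maintain a constant $\lambda$ and available polynomials
$$u,\quad v,\quad \alpha,\quad\beta,\quad e,\quad \tfrac12-e,\quad\lambda-uv$$
satisfying
$$u-v=a,\qquad u\beta=v\alpha,\qquad\alpha+\beta+e=1. \tag{1}$$
Start with $u=\alpha=(1+a)/2$, $v=\beta=(1-a)/2$, $e=0$ and $\lambda=1/2$. Then $\lambda-uv=(u^2+v^2)/2$.

The polynomials $1-\alpha/2=(1+\beta+e)/2$, $\;1-\beta/2=(1+\alpha+e)/2$ and $w=e+\alpha\beta$ have constant cost. One round sets
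$$\begin{aligned}u'&=u(1-\beta/2), &\alpha'&=\alpha(1-\beta/2)(1+w), & e'&=w^2,\\ v'&=v(1-\alpha/2), &\beta'&=\beta(1-\alpha/2)(1+w), &\lambda'&=\tfrac{25}{32}\lambda .\end{aligned}$$
The first two identities in (1) persist because $u\beta=v\alpha$. The third persists because $\alpha'+\beta'=(1-w)(1+w)$.

Using $(1-\alpha/2)(1-\beta/2)=\frac12+\frac e4+\frac w4$, we obtain the remaining polynomials at constant cost:
$$\begin{aligned}\tfrac58-w&=\tfrac12(\alpha^2+\beta^2)+\tfrac12(\tfrac12-e)(\tfrac12+e),\\ \tfrac12-e'&=(\tfrac58-w)(\tfrac58+w)+\tfrac7{64},\\ \lambda'-u'v'&=\tfrac{25}{32}(\lambda-uv)+\tfrac14uv\big[(\tfrac12-e)+(\tfrac58-w)\big].\end{aligned}$$
After $O(\log(1/\tau))$ rounds we have $2\lambda\le\tau$, and
$$a^2+\tau=u^2+v^2+2(\lambda-uv)+(\tau-2\lambda).\qquad∎$$

We can now handle weighted sums of squares with a denominator. Circuits that are given squares as a primitive appear in proof complexity [Alekseev et al., 2020], and monotone circuits with division were studied by Fomin et al. [2016]. The following theorem removes both operations, at the price of an additive constant that is known exactly. Exactness matters here, since an uncontrolled error would destroy multilinearity.

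**Theorem 2.** *Let $f,h,w_1,\dots,w_J,a_1,\dots,a_J$ be nodes of a circuit with arbitrary weights, of size $s$ and magnitude at most $B$, where $B>J\ge1$. Suppose that*
$$fh=\sum_{j=1}^Jw_ja_j^2 .$$
*Let $\delta,\varepsilon\in(0,1]$. If $f-\delta$ and all the $w_j$ are available, then $h+\varepsilon$ can be made available at cost $O\big(s+J\log\frac{B}{\delta\varepsilon}\big)$.*

*Proof.* Apply Lemma 1(a) to the given circuit. Put $\tau=\delta\varepsilon/2$ and $\tau'=\tau/(JB)$. Lemma 2, applied to $a_j/B$ and rescaled, gives $a_j^2+\tau'$. Hence we obtain
$$fh+\tau=\sum_j\big[w_j(a_j^2+\tau')+\tau'(B-w_j)\big].$$

Let $y=1-f/B$ and $\theta=1-\delta/B$. Then $y$ and $\theta-y=(f-\delta)/B$ have constant cost. Choose $N=2^l$ with $l=O(\log\frac B{\delta\varepsilon})$ and $\theta^N\le\varepsilon/(2B)$. Both $y^N$ and
$$Q(y)=\prod_{i<l}(1+y^{2^i})=1+y+\dots+y^{N-1}$$
have monotone circuits of size $O(l)$ in $y$, and $Q(\theta)\le B/\delta$. Lemma 1(b) therefore gives $Q(y)$, $y^N$, $B/\delta-Q(y)$ and $\varepsilon/(2B)-y^N$. Since $Q(y)f/B+y^N=1$,
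$$h+\varepsilon=\frac{Q(y)}B(fh+\tau)+y^N(B+h)+\frac\tau B\Big(\frac B\delta-Q(y)\Big)+B\Big(\frac\varepsilon{2B}-y^N\Big).\qquad∎$$

Internal nodes of this circuit can have exponential degree. As in Broadrick et al. [2024], inference time counts arithmetic operations.

In both applications, $f$ and $h$ are built from determinants. The $k\times k$ determinant has a circuit of size $k^{O(1)}$ that sums, with signs, over the paths of a layered graph of depth $O(k)$ [Mahajan and Vinay, 1997]. If the entries have magnitude at most $B\ge2$, this circuit has magnitude $(kB)^{O(k)}$.

## 5 Determinantal Point Processes

The DPP with kernel $K\in\mathbb R^{n\times n}$ is the random set that contains each $S$ with probability $\det K_S$ [Kulesza and Taskar, 2012]. Put $A=2K-I$ and $\Sigma=\mathrm{diag}(2x_i-1)$. By inclusion–exclusion, its likelihood polynomial is
$$p(x)=\det\big(\mathrm{diag}(x)K+\mathrm{diag}(1-x)(I-K)\big)=2^{-n}\det(I+\Sigma A). \tag{2}$$
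The polynomial-size circuits for DPPs of Zhang et al. [2021] and Broadrick et al. [2024] use negative weights. We show that these can be removed.

**Theorem 3.** *Let $0<\eta\le1/2$ and suppose $\|2K-I\|\le1-2\eta$ in operator norm. Then the DPP with kernel $K$ has a positive likelihood circuit of size $n^{O(1)}\log(1/\eta)$.*

*Proof.* Let $D_k$ be the $k$th leading principal minor of $I+\Sigma A$, with $D_0=1$, and let $\delta_k=(\eta/2)^k$. We make $D_k-\delta_k$ available by induction. The case $k=0$ is trivial.

Fix $k\ge1$, and restrict $A$ and $\Sigma$ to their first $k$ rows and columns. Let $z=\mathrm{adj}(I+\Sigma A)\,e_k$. Then $z_k=D_{k-1}$ and $\Sigma Az=D_ke_k-z$. Taking squared norms, and using $(2x_i-1)^2=1-4x_i(1-x_i)$, gives
$$\|Az\|^2-\sum_i4x_i(1-x_i)(Az)_i^2=D_k^2-2D_kD_{k-1}+\|z\|^2 .$$
We have $I-A^{\mathsf T}A\succeq4\eta(1-\eta)I\succeq2\eta I$. So there is a constant matrix $C$, with entries in $[-1,1]$, such that
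$$C^{\mathsf T}C=I-A^{\mathsf T}A-2\eta\,e_ke_k^{\mathsf T}.$$
Combining the two displays,
$$2D_{k-1}\,(D_k-\eta D_{k-1})=D_k^2+\|Cz\|^2+\sum_i4x_i(1-x_i)(Az)_i^2 . \tag{3}$$

The polynomials in (3) have circuits of size $n^{O(1)}$ and magnitude $n^{O(n)}$. Apply Theorem 2 with $f=2D_{k-1}$, $h=D_k-\eta D_{k-1}$, $\delta=\delta_{k-1}$ and $\varepsilon=\delta_k$. At cost $n^{O(1)}\log(1/\eta)$ this gives $h+\delta_k$, and then
$$D_k-\delta_k=(h+\delta_k)+\eta\,(D_{k-1}-\delta_{k-1}).$$
After $n$ steps, add $\delta_n$ and multiply by $2^{-n}$ to obtain (2). ∎

The kernel need not be symmetric. When it is, the hypothesis says that its spectrum lies in $[\eta,1-\eta]$, and every such DPP with full support satisfies this for some $\eta>0$.

For an arbitrary DPP with symmetric kernel, flip each bit independently with probability $\eta$. This replaces $\Sigma$ by $(1-2\eta)\Sigma$ in (2), so it produces a DPP satisfying the hypothesis. The two processes are within total variation distance $n\eta$.

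## 6 Squared Circuits

The other common use of subtraction is to square a circuit that has real or complex weights. We treat a general matrix-valued form of this idea.

**Definition 2.** In a *semidefinite circuit*, each node $v$ computes a Hermitian matrix $G_v(x)$.

1. A leaf computes the $1\times1$ matrix $x_i$ or $1-x_i$.
2. A product node computes $G_u\otimes G_{u'}$, where $u$ and $u'$ involve disjoint variables.
3. A sum node computes $\sum_jW_jG_{u_j}W_j^*$ for constant complex matrices $W_j$. Children may repeat.

The root is $1\times1$ and agrees with $\Pr$ on $\{0,1\}^n$. The size is the total number of edges and of entries in all $G_v$ and $W_j$.

Every $G_v$ is multilinear, so the root computes $p(x)$. The definition contains the decomposable positive unital circuits of Zuidberg Dos Martires [2025], whose matrix leaves, quantum operations and final trace are all sum nodes.

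It also contains squares of structured-decomposable circuits, and sums of such squares. Indeed, a layer $\psi_v=W(\psi_u\otimes\psi_{u'})$ becomes $G_v=W(G_u\otimes G_{u'})W^*$, where $G_v=\psi_v\psi_v^*$ on Boolean inputs.

**Theorem 4.** *Let $\Pr$ have a semidefinite circuit of size $s$, and let $0<\eta\le1/2$. Then the distribution $(1-\eta)\Pr+\,\eta2^{-n}$ has a positive likelihood circuit of size $(sn)^{O(1)}\log(1/\eta)$.*

*Proof.* **Step 1: normalizing the weights.** Delete the nodes that compute zero. The matrix $G_v(\frac12,\dots,\frac12)$ is the average of the Boolean values of $G_v$. These are positive semidefinite, so its range contains all of their ranges. Factor it as $R_vR_v^*$ with $R_v$ of full column rank, choosing $R_v=R_u\otimes R_{u'}$ at products. Then $G_v=R_vG'_vR_v^*$, where $G'_v(\frac12,\dots,\frac12)=I$.

The matrices $G'_v$ obey the same recurrences, with leaves $2x_i$ and $2(1-x_i)$ and weights $W'_j=R_v^+W_jR_{u_j}$, where $R_v^+$ is the pseudoinverse. Since $\sum_jW'_jW_j'^*=I$, all weights have modulus at most 1. The root now computes $2^np$. We drop the primes.

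**Step 2: regularizing.** Let $\mu\in(0,1]$. Define $H_v$ by the same recurrences, but add $\mu I$ at every node, including the leaves. Then $H_v\succeq\mu I$ on $[0,1]^n$. The matrix $E_v=(H_v-G_v)/\mu$ equals $1$ at leaves, and at sums and products it equals, respectively,
$$I+\sum_jW_jE_{u_j}W_j^*\qquad\text{and}\qquad I+E_u\otimes H_{u'}+G_u\otimes E_{u'}.$$

Compute complex entries through their real and imaginary parts. Give leaves height 1. By induction, at a node of height $t$ involving $r$ variables, the entries of $G_v$, $H_v$ and $E_v$ have magnitude at most $(c_0s^2)^{tr}$ for an absolute constant $c_0$. Consequently all the polynomials used below have circuits of size $(sn)^{O(1)}$ and magnitude at most some $B$ with $\log B=(sn)^{O(1)}$. This $B$ does not depend on $\mu$.

**Step 3: the minors.** Let $\Delta_{v,k}$ be the $k$th leading principal minor of $H_v$, with $\Delta_{v,0}=1$. These are real polynomials. Let $z_{v,k}$ be the last column of the adjugate of the leading $k\times k$ block, padded with zeros.

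The $k$th entry of $z_{v,k}$ is $\Delta_{v,k-1}$, and the first $k$ entries of $H_vz_{v,k}$ are $(0,\dots,0,\Delta_{v,k})$. So these vectors form an $H_v$-orthogonal basis with $z_{v,k}^*H_vz_{v,k}=\Delta_{v,k-1}\Delta_{v,k}$. It follows that
$$H_v=\sum_k\frac{(H_vz_{v,k})(H_vz_{v,k})^*}{\Delta_{v,k-1}\Delta_{v,k}} . \tag{4}$$

We make $\Delta_{v,k}-(\mu/2)^k$ available, proceeding from the leaves upward and, within a node, by increasing $k$. Let $\Pi$ be the product of all the minors $\Delta_{u,i}$ over the distinct children $u$ of $v$. Substituting (4) for each child and clearing denominators gives
$$\Pi\,(H_v-\mu I)=\sum_jw_jb_jb_j^* .$$
There are $s^{O(1)}$ terms, each $b_j$ is a vector of polynomials, and each $w_j$ is a product of minors of the children. At a leaf, $\Pi=1$ and the single $w_j$ is twice a literal. In either case the $w_j$ can be made available.

Write $z=z_{v,k}$ and $\Delta_k=\Delta_{v,k}$. Multiplying by $z^*$ on the left and $z$ on the right yields
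$$\Pi\Delta_{k-1}\,(\Delta_k-\mu\Delta_{k-1})=\sum_jw_j|b_j^*z|^2+\mu\Pi\sum_{i<k}|z_i|^2 .$$
Each squared modulus is a sum of two real squares.

The factor $f=\Pi\Delta_{k-1}$ is a product of minors that have already been treated, and their orders sum to at most $s$. Repeated use of $FF'-cc'=(F-c)F'+c(F'-c')$ therefore gives $f-(\mu/2)^s$. Apply Theorem 2 with $h=\Delta_k-\mu\Delta_{k-1}$, $\delta=(\mu/2)^s$ and $\varepsilon=(\mu/2)^k$. Then
$$\Delta_k-(\mu/2)^k=(h+\varepsilon)+\mu\big(\Delta_{k-1}-(\mu/2)^{k-1}\big)$$
completes the induction. The total cost is $(sn)^{O(1)}\log(2/\mu)$.

**Step 4: removing the regularization.** Take $\mu=\eta/B$. At the root, Step 3 gives the scalar $H$, and Lemma 1(a) gives $B-E$. So we obtain
$$2^np+\eta=H+\mu(B-E).$$
The required polynomial is $2^{-n}\big[(1-\eta)(2^np+\eta)+\eta^2\big]$. ∎

## 7 Spanning Trees

Since circuits may contain arbitrary real constants, one might hope for a bound in Theorem 3 that does not depend on $\eta$. We show that there is none.

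Take an expander $\Gamma$ from Section 3 with $m$ vertices, and join a new vertex to each of them by a *spoke*. The resulting graph $\Gamma^+$ has $n=5m/2$ edges. Its uniform spanning tree is a DPP with symmetric kernel [Burton and Pemantle, 1993]. Let $\Pr_\eta$ be obtained from it by flipping each edge indicator independently with probability $\eta$. For $0<\eta\le1/2$, Theorem 3 gives $\Pr_\eta$ a positive likelihood circuit of size $n^{O(1)}\log(1/\eta)$.

**Theorem 5.** *Let $0\le\eta\le2^{-7n}$.*

*(a) Every monotone circuit for the network or generating polynomial of $\Pr_\eta$ has size $2^{\Omega(n)}$.*

*(b) Every positive likelihood circuit for $\Pr_\eta$ has size at least $\min\{2^{\Omega(n)},\,\Omega(\log(1/\eta)/n)\}$. For $\eta=0$ the size is $2^{\Omega(n)}$.*

Monotone lower bounds for spanning trees go back to Jerrum and Snir [1982]. Chattopadhyay et al. [2022] proved strongly exponential bounds on expanders, as well as bounds for perturbed polynomials. Part (a) is a variant of these results, and the new point is (b).

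The full proof is in the Appendix. Clearing denominators turns a positive likelihood circuit of size $s$ into a monotone circuit for $g$ times a multiplier of degree at most $2^s$. Unless $s$ is large, the multiplier cannot amplify the noise enough to hide the trees in the degree-$m$ part of the product.

Thus positive likelihood circuits lie strictly between classical PCs and circuits with unrestricted weights, with an exponential gap on each side.

## 8 Conclusion

The equivalence of polynomial semantics depends on negative weights. Without them, network and generating circuits reduce to classical PCs, while likelihood circuits are exponentially more succinct. They cover DPPs and squared circuits up to exponentially small perturbations. They also keep linear-time marginals, nonnegativity by construction, and an efficient validity test. We do not know whether the uniform component in Theorem 4 is necessary, or whether Theorems 3 and 4 can be achieved with internal nodes of polynomial degree, as Theorem 1 is.

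## Appendix A: Proofs

Both lower bounds follow the multi-partition method [see Bova et al., 2016]. They start from a standard decomposition.

**Lemma 3** [Valiant, 1980]. *If a homogeneous polynomial $F$ of degree $d\ge3$ has a monotone circuit of size $s$, then $F=\sum_{j=1}^tf_jg_j$ with $t=O(s)$, where $f_j$ and $g_j$ are homogeneous, have nonnegative coefficients, and have degrees in $[d/3,2d/3]$.*

Let $\Gamma$ have $m$ vertices. Call a vertex set *balanced* if it and its complement each have at least $m/30$ vertices. A matching is *induced* if no other edge joins two matched vertices. An induced matching has at most $3m/10$ edges: each of its edges touches five edges, counting itself, and these groups are disjoint.

**Lemma 4.** *There is a constant $c\in(0,1)$ such that the following holds for large $m$. For any collection of at most $2^{cm}$ balanced sets, there is an induced matching $M$ with at least $cm$ edges leaving each of them.*

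*Proof.* Mark each edge independently with probability $1/2$. Let $M$ consist of the marked edges that have no other marked edge within distance 2 in the line graph. This is an induced matching. Each edge lies in $M$ with probability at least $2^{-13}$, and these events are independent for edges at pairwise distance at least 5.

By expansion, $\Omega(m)$ edges leave any balanced set. Since degrees are bounded, $\Omega(m)$ of them are at pairwise distance at least 5. For small enough $c$, a Chernoff bound shows that fewer than $cm$ of these lie in $M$ with probability less than $2^{-cm}$. A union bound finishes the proof. ∎

### The lower bound in Theorem 1

We adapt the information-theoretic argument of Bar-Yossef et al. [2004] and Braun and Pokutta [2013]. Here $m=n$, and we take $\rho=c^2$. By Section 2, it suffices to treat the network polynomial.

Apply Lemma 3 to it. Every monomial of $f_jg_j$ contains exactly one of $x_i,\bar x_i$ for each $i$, so $f_j$ and $g_j$ involve complementary sets of indices. Hence, on $\{0,1\}^n$,
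$$a(x)^2+\rho=\sum_{j=1}^tr_j(x),$$
where $r_j$ is a product of a nonnegative function of the variables in a balanced set $U_j$ and a nonnegative function of the others. We may assume $t\le2^{cn}$. Let $M$ be the matching from Lemma 4, and say that $j$ *cuts* an edge if that edge leaves $U_j$.

For each $e\in M$, independently choose a uniform endpoint $D_e$ and a uniform bit $Z_e$. Put $X_{D_e}=Z_e$, and set all other coordinates of $X$ to zero. Since $M$ is induced, $a(X)^2+\rho=1+\rho$. Draw $J=j$ with probability $r_j(X)/(1+\rho)$. The $Z_e$ are independent given $D$, so, measuring information in nats,
$$\ln t\ge I(Z;J\mid D)\ge\sum_{e\in M}I(Z_e;J\mid D). \tag{5}$$

Fix $e=uv\in M$, and condition on all $D_{e'}$ with $e'\ne e$. For $b\in\{0,1\}^2$, let $P_b(j)$ be the expectation of $r_j(X)/(1+\rho)$ after $(X_u,X_v)$ is overwritten by $b$. Then $P_{00}$, $P_{10}$ and $P_{01}$ are probability distributions. The total mass of $P_{11}$ is $\rho/(1+\rho)$, because exactly one edge is then occupied. Put
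$$T_e=\|P_{10}-P_{00}\|_1+\|P_{01}-P_{00}\|_1 .$$

Given $D_e=u$, the law of $J$ is $P_{00}$ or $P_{10}$ according to $Z_e$. By Pinsker's inequality, the information between $Z_e$ and $J$ is then at least $\|P_{10}-P_{00}\|_1^2/8$. The case $D_e=v$ is symmetric. Averaging gives
$$I(Z_e;J\mid D)\ge\mathbb E[T_e^2]/32. \tag{6}$$

Under our conditioning, the coordinates outside $e$ are independent. So if $j$ cuts $e$, then $P_{10}(j)P_{01}(j)=P_{00}(j)P_{11}(j)$. The conditional law of $J$ is $\frac12P_{00}+\frac14P_{10}+\frac14P_{01}$, which is pointwise at most
$$\min(P_{10},P_{01})+|P_{10}-P_{00}|+|P_{01}-P_{00}| .$$
By Cauchy–Schwarz, the conditional probability that $J$ cuts $e$ is therefore at most
$$\sum_j\sqrt{P_{00}(j)P_{11}(j)}+T_e\le\sqrt\rho+T_e=c+T_e .$$

Every $j$ cuts at least $cn$ edges of $M$. Summing over $e$ gives $cn\le c|M|+\sum_e\mathbb E[T_e]$, so $\sum_e\mathbb E[T_e]\ge cn/2$. By Cauchy–Schwarz, $\sum_e\mathbb E[T_e^2]\ge c^2n/4$. Now (5) and (6) give $\ln t\ge c^2n/128$. ∎

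### Proof of Theorem 5

We first prove a robust lower bound for spanning trees. The use of two-colored triangles is due to Martens and Medabalimi [2014]. We identify edge sets of $\Gamma^+$ with multilinear monomials. Spanning trees have $m$ edges.

**Lemma 5.** *Let $F$ be homogeneous of degree $m$ in the edge variables of $\Gamma^+$. Suppose every spanning tree has coefficient in $[2^{-n-1},2]$, and every other monomial has coefficient in $[0,2^{-5n}]$. Then every monotone circuit for $F$ has size $2^{\Omega(n)}$.*

*Proof.* Write $F=\sum_{j\le t}f_jg_j$ by Lemma 3, and assume $t\le2^{cm}$. Rescale each pair so that $f_j$ and $g_j$ have the same largest coefficient, which is then at most 2.

Call a monomial of $f_j$ or $g_j$ *heavy* if its coefficient is at least $2^{-2n-1}$. Say that $j$ *covers* every product of a heavy monomial of $f_j$ and a heavy monomial of $g_j$. Such a product has coefficient at least $2^{-4n-2}>2^{-5n}$ in $F$, so it is a spanning tree.

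Conversely, a tree splits into two monomials in at most $2^m$ ways. So some split in some term contributes at least $2^{-n-1-2m}\ge2^{-2n}$ to its coefficient. Both parts of that split are heavy. Hence every tree is covered.

Fix $j$ that covers some tree. The heavy monomials of $f_j$ share no edge with those of $g_j$. Color the edges occurring in the former red, and all other edges blue. Combining the red part of one tree covered by $j$ with the blue part of another always gives a tree. Let $U_j$ be the set of vertices whose spoke is red. Apply Lemma 4 to those sets $U_j$ that are balanced, obtaining $M$.

Each edge of $M$ forms a triangle with the spokes of its endpoints. Consider the $3^{|M|}$ trees made of two edges from each triangle and the spokes of all unmatched vertices. Suppose $j$ covers one of them. That tree has at least $m/3$ edges of each color, and at most $3m/10$ of its edges are not spokes. So $U_j$ is balanced, and at least $cm$ of the triangles have both colors.

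In such a triangle, two edges share a color and the third has the other color. The index $j$ cannot cover both a tree containing the pair and a tree containing the third edge, since combining them would create a cycle. So at most two of the three choices in this triangle occur among the trees that $j$ covers. Thus each $j$ covers at most a $(2/3)^{cm}$ fraction of the $3^{|M|}$ trees, and $t\ge(3/2)^{cm}$. ∎

*Proof of Theorem 5.* Let $g$ be the generating polynomial of $\Pr_\eta$. Each tree has probability at least $(1-n\eta)2^{-n}\ge2^{-n-1}$, and all other sets together have probability at most $n\eta$. The degree-$m$ part of a polynomial with monotone size $s$ has monotone size $O(sm^2)$, by splitting each node into its homogeneous parts.

(a) Setting $\bar x_i=1$ reduces the network polynomial to $g$. The degree-$m$ part of $g$ satisfies the hypotheses of Lemma 5.

(b) Take a positive likelihood circuit of size $s$. Substitute $x_i=y_i/(1+y_i)$, so that $1-x_i=1/(1+y_i)$. The output becomes $g(y)/\prod_i(1+y_i)$.

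Keep a numerator and a denominator at each node, where the denominator is the product of the denominators of the children. This uses no subtraction. The denominator at the root is $Q=\prod_i(1+y_i)^{d_i}$, where $\sum_id_i$ is at most the number of root-to-leaf paths, hence at most $2^s$. Multiplying the numerator at the root by $\prod_i(1+y_i)$ gives a monotone circuit of size $O(s+n)$ for $gQ$.

Let $F$ be the degree-$m$ part of $gQ$. The tree monomials of $g$ contribute to $F$ only through the constant term of $Q$, which is 1. The coefficients of $Q$ in degrees at most $m$ sum to at most $(1+2^s)^m$. So all the other monomials of $g$ contribute a total of at most $n\eta\,2^{(s+1)m}$.

If $\log(1/\eta)\ge6n+(s+1)m$, which includes the case $\eta=0$, this total is at most $2^{-5n}$. Then Lemma 5 applies to $F$, and $s=2^{\Omega(n)}$. Otherwise
$$s>\frac{\log(1/\eta)-6n-m}{m}=\Omega\!\left(\frac{\log(1/\eta)}{n}\right),$$
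because $m=2n/5$ and $\log(1/\eta)\ge7n$. ∎
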